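\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}

\title{Endogenous Spillovers in Regression Discontinuity Design with Unknown Neighborhoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper asks whether one regression discontinuity can separate endogenous from exogenous spillovers when the researcher knows neither the radius of interaction nor the weights that units place on their neighbors. In the linear-in-means framework of \citet{acr}, we show that the tail of the weights decides the answer. Given an envelope for that tail, the endogenous effect is uniformly consistently estimable if and only if the envelope is not bounded below by an exponential. When the weights vanish beyond $B$ times the unknown radius $r$, the smallest detectable endogenous effect has exact order $\{(nr)^{-1/2}+r^2\}^{1/\lfloor B\rfloor}$, and we also obtain the exact minimax rate of estimation. For $B<2$ and $r\asymp n^{-1/5}$, detection is possible at the rate $n^{-2/5}$ previously obtained with known neighborhoods. Under a Gaussian envelope, the optimal rate is slower than every power of $n$. A minimum distance version of local spillover regression attains these rates and yields confidence sets that are valid in finite samples.
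\end{abstract}

\section{Introduction}

A regression discontinuity design (RDD) compares units on the two sides of a cutoff \citep{htv}. If units interact with others whose running variable is close to their own, treatment on one side reaches the other and contaminates the comparison. \citet{acr}, henceforth ACR, show that this contamination is also informative. The way outcomes bend near the cutoff reveals the spillovers, and their local spillover regression (LSR) uses it to estimate them.

The central distinction is the one drawn by \citet{manski}. A spillover is exogenous if a unit responds to the treatment of its neighbors, and endogenous if it responds to their outcomes. Only the second kind creates a multiplier that would amplify other interventions as well. In ACR's application to \citet{gonzalez}, it determines whether deterring fraud at one polling station, by whatever means, changes fraud at the others. LSR separates the two kinds, but it must be told who the neighbors are. Its theory takes the radius as known and gives equal weight to everyone inside it. ACR regard an assumption on the form of spillovers as necessary in their preferred asymptotic regime, and \citet[p.~536]{manski} reached a similar conclusion about reference groups in general. Researchers rarely have this knowledge.

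This paper determines how much of it is needed. We keep the linear-in-means model, with coefficients and correlated effects that vary smoothly in the running variable. We treat the radius as unknown and the weights as an unknown function of distance. The data are one cross-section with one cutoff. There are no observed links, and no covariates that could serve as instruments. Apart from regularity conditions, the researcher knows only an upper bound $T(x)$ on the weight placed more than $x$ radii away.

We make three contributions. Firstly, we characterize observational equivalence. Any part of the endogenous effect can be traded for exogenous spillovers that travel further, but the new weights then have at least an exponential tail. Both effects and the entire weight function are therefore identified among weights with thinner tails. Exponential weights are a borderline case in a strong sense: among weights of known shape and finite variance, they are the only ones for which an unknown radius destroys identification.

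Secondly, we propose an estimator that treats the radius and the weights in LSR as parameters. It minimizes a weighted supremum of cumulative residuals, and inverting the same criterion gives confidence sets with finite-sample coverage.

Our third and main contribution is a pair of upper and lower bounds that hold for every envelope $T$. They give a necessary and sufficient condition for uniform consistency and establish the optimality of the estimator. Table \ref{tab} reports the rates when the radius has the order $n^{-1/5}$ of the usual RDD bandwidth, the case in which ACR conduct inference. With known neighborhoods, LSR converges at the rate $n^{-2/5}$ there. In the first row of the table, which contains ACR's model, ignorance of the neighborhoods costs nothing in the rate of detection. The exponent then falls in steps as the permitted range of direct interaction grows.

\begin{table}[ht]
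\centering\small
\begin{tabular}{lcc}
\toprule
Known about the weights & Detection & Estimation\\
\midrule
Zero beyond $B$ radii, $1\le B<2$ & $n^{-2/5}$ & $n^{-\frac25\cdot\frac{2s+2}{2s+3}}$\\[2pt]
Zero beyond $B$ radii, $B\ge2$ & $n^{-2/(5\lfloor B\rfloor)}$ & $n^{-2/(5\lfloor B\rfloor)}$\\[2pt]
Gaussian envelope & \multicolumn{2}{c}{$\exp\{-(1+o(1))\sqrt{(2/5)\log n}\,\}$}\\[2pt]
Exponential or heavier envelope & \multicolumn{2}{c}{no uniformly consistent procedure}\\
\bottomrule
\end{tabular}
\caption{Minimax rates for the endogenous effect when $r\asymp n^{-1/5}$. The weights have $s$ bounded derivatives near distance zero.}\label{tab}
\end{table}

This paper contributes to the literature on RDD under interference. \citet{aronow} and \citet{daltorrione} study direct effects, and the latter also study indirect effects on an observed network. Neither separates endogenous from exogenous spillovers. ACR do, and they suggest cross-validation for the radius, supported by simulations. To our knowledge, there was no previous result on endogenous effects in an RDD with unknown weights.

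The paper also belongs to the literature on social effects with unknown networks. Existing approaches use unit-level covariates together with partial knowledge of the network \citep{bbdi,bbdj}, a long panel \citep{dprs}, or many separate groups \citep{lqt}. \citet{psb} estimate nonparametric distance weights with instruments. Recently, \citet{niu} identify a parametric distance kernel jointly with the social effects, and \citet{park} estimates and tests parametric exposure maps under a known assignment design. These sources of variation are absent in our setting. With a known network, \citet{hayes} and \citet{wang} show that identified peer effects can be hard to estimate. Their mechanism is collinearity in dense networks, whereas ours is the possibility of mistaking indirect influence for direct influence.

Section \ref{sec:setup} sets out the model and Section \ref{sec:id} studies identification. Section \ref{sec:est} presents the estimator and the main results. Section \ref{sec:conc} concludes. All proofs are in the Appendix.

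We use the following notation. Convolution is denoted by $*$, the $i$-fold convolution of $k$ by $k^{*i}$, and the unit point mass at zero by $I$. A density is identified with its measure, and $k_r(u)=k(u/r)/r$. We write $\langle G,\varphi\rangle=\int\varphi\,dG$, and $a\asymp b$ if $a/b$ is bounded away from $0$ and $\infty$. Finally, $\psi$ is the smooth probability density proportional to $\exp\{-1/(1-x^2)\}\mathbf 1\{|x|<1\}$.

\section{Econometric Framework}\label{sec:setup}

This section describes outcomes, target parameters, neighborhoods and sampling. The substantive departure from ACR is in Section \ref{sec:nbhd}.

\subsection{Outcomes}

A continuum of agents is indexed by the running variable $z$, and treatment is $d(z)=\mathbf 1\{z\ge0\}$. Agent $z$ gives weight $k_r(z-u)$ to agent $u$.

\begin{assump}[Outcomes]\label{a:out}
The outcome $Y:\R\to[-M,M]$ is measurable, and for $z\in[-1,1]$,
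\begin{equation}\label{eq:model}
Y(z)=m(z)+\tau(z)d(z)+\delta(z)(k_r*Y)(z)+\gamma(z)(k_r*d)(z).
\end{equation}
On $[-1,1]$, the functions $m,\tau,\delta,\gamma$ and their first two derivatives are bounded in absolute value by $M$, and $|\delta(z)|\le\bar\delta$ for some $\bar\delta\in(0,1)$.
\end{assump}

The terms $k_r*Y$ and $k_r*d$ are the mean outcome and mean treatment of an agent's neighbors. The unknown function $m$ contains the correlated effects. In ACR's notation, $m=m^-$ and $\tau=m^+-m^-$. Because \eqref{eq:model} is imposed only on a window around the cutoff, a population with a boundary is covered by taking the window inside it.

\subsection{Parameters of Interest}

\begin{definition}
The endogenous, exogenous and direct effects at the cutoff are $\delta_0=\delta(0)$, $\gamma_0=\gamma(0)$ and $\tau_0=\tau(0)$.
\end{definition}

Our main target is $\delta_0$, or equivalently the social multiplier $1/(1-\delta_0)$. For any three numbers $(\tau,\delta,\gamma)$ with $|\delta|<1$, we write
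\[
\beta=\gamma+\delta\tau,\qquad \theta=\frac{\tau+\gamma}{1-\delta}=\tau+\frac{\beta}{1-\delta},
\]
with matching subscripts. Here $\beta_0$ is the first-round effect of treating an agent's neighbors, and $\theta_0$ is the limit of ACR's total treatment effect as $r\to0$.

\subsection{Neighborhood Structure}\label{sec:nbhd}

Fix constants $\kappa,L>0$ and an integer $s\ge0$. An \emph{envelope} is a non-increasing function $T:[0,\infty)\to[0,1]$ that equals one on $[0,1]$. Let $1/n\le r_-\le r_+\le1$ be sequences with $nr_-\to\infty$ and $r_+\to0$.

\begin{assump}[Neighborhoods]\label{a:nbhd}
The radius satisfies $r\in[r_-,r_+]$. The weight function belongs to the class $\mathcal K_T$ of even probability densities $k$ such that:
\begin{itemize}
\item[(a)] $k\ge\kappa\psi$;
\item[(b)] $k$ has bounded variation, with $\int(1+|x|)^4\,|dk(x)|\le L$, and its $s$-th weak derivative is bounded by $L$ on $(-1/2,1/2)$;
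\item[(c)] $\int_{|u|>x}k(u)\,du\le T(x)$ for all $x\ge0$.
\end{itemize}
\end{assump}

Neither $r$ nor $k$ is known, and the permitted radii may run from nearly $1/n$ to nearly a constant. Condition (a) gives the radius its meaning: everyone strictly inside it receives some weight. Condition (b) is a regularity condition that allows jumps. Condition (c) is the researcher's information about distant interaction.

ACR's neighborhoods correspond to $k=\frac12\mathbf 1_{[-1,1]}$. For suitable constants, the class with $T=\mathbf 1_{[0,1]}$ contains these weights as well as triangular and Epanechnikov weights. It also contains the semicircle density, which arises from circular neighborhoods in the plane when the border is straight and the coefficients depend only on distance to it.

\subsection{Sampling}

\begin{assump}[Sampling]\label{a:samp}
The data $(Y_i,Z_i)_{i=1}^n$ are i.i.d., $Z_i$ is uniform on $[-1,1]$, and $Y_i=Y(Z_i)+\varepsilon_i$ with $\E[\varepsilon_i\mid Z_i]=0$ and $\E[\varepsilon_i^2\mid Z_i]\le\sigma^2$, where $\sigma>0$.
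\end{assump}

As in ACR, agents interact in the population and are sampled afterwards.

\section{Identification with Unknown Neighborhoods}\label{sec:id}

This section describes what a cutoff reveals and which structures it cannot tell apart.

\subsection{The Response to a Cutoff}

Suppose first that the coefficients are constant, that $m=0$, and that \eqref{eq:model} holds on the whole line. Absorb the radius into $k$. The bounded solution is then $Y=H*d$, where $H$ is the following signed measure.

\begin{definition}[Response Measure]
For $|\delta|<1$ and an even probability density $k$, let
\begin{equation}\label{eq:H}
H(\tau,\delta,\gamma,k)=\tau I+\beta\sum_{i\ge0}\delta^ik^{*(i+1)}.
\end{equation}
It has total mass $\theta$ and satisfies $(I-\delta k)*H=\tau I+\gamma k$.
\end{definition}

Since $d$ is a unit step, $Y$ is the distribution function of $H$. One cutoff thus reveals $H$, and with it the response to every other treatment assignment.

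Varying coefficients change $Y$ by an amount of order $r$ near the cutoff. Up to a linear trend, however, the leading change is an even function of $z$, and it cancels from $Y(z)-Y(-z)$. Lemma \ref{l:approx} in the Appendix shows that this difference recovers $H(\tau_0,\delta_0,\gamma_0,k_r)$ up to a linear trend and an error of order $(|z|+r)^2$.

\subsection{Observational Equivalence}

Call a density $k$ \emph{thin-tailed} if $\liminf_{x\to\infty}\big(\int_{|u|>x}k\big)^{1/x}=0$. Compactly supported and Gaussian densities are thin-tailed.

\begin{theorem}\label{t:id}
Consider two structures $(\tau,\delta,\gamma,k)$ and $(\tau',\delta',\gamma',k')$ with $\beta\neq0$ and $-1<\delta'\le\delta<1$. Let $p=(\delta-\delta')/(1-\delta')$.
\begin{itemize}
\item[(a)] They have the same response measure if and only if
\begin{equation}\label{eq:compound}
\tau'=\tau,\qquad\gamma'=\gamma+(\delta-\delta')\theta,\qquad k'=(1-p)\sum_{i\ge0}p^ik^{*(i+1)}.
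\end{equation}
\item[(b)] If they have the same response measure and $k'$ is thin-tailed, then they coincide.
\item[(c)] Suppose $k$ has finite variance and $\delta'<\delta$. The density $k'$ in \eqref{eq:compound} is a rescaling of $k$ if and only if $k(u)=e^{-|u|/t}/(2t)$ for some $t>0$.
\end{itemize}
\end{theorem}

Part (a) is the form that the reflection problem takes here. Influence that passes through intermediaries can be relabeled as direct influence, which lowers $\delta$ and spreads out the weights. In particular, with unrestricted weights no positive endogenous effect can be distinguished from zero. Part (b) holds because relabeling produces direct links at all distances, with weights that decay no faster than geometrically. Part (c) says that with exponential weights, even a known functional form does not help unless the radius is known too.

\begin{remark}
The condition $\beta\ne0$ is that of \citet{bdf} and cannot be dropped. If $\gamma=-\delta\tau$, then $Y=\tau d$ solves the model for every $\delta$ and $k$. Assumption 4(b) of ACR does not exclude this case. On the other hand, it excludes $\delta_0=0$, which we allow and will want to test.
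\end{remark}

\begin{remark}
Like ACR, we use the same weights for both spillovers. This matters. Suppose $\tau,\delta,\gamma>0$, and let $g$ be an even density with $\epsilon g\le\delta k$ for some $\epsilon>0$. Convolving $(I-\delta k)*H=\tau I+\gamma k$ with $I+\epsilon g$ gives a model with the same $H$, two different non-negative weight functions, and endogenous effect $\delta-\epsilon(1-\delta)$. Its range exceeds that of $k$ by at most the range of $g$.
\end{remark}

\subsubsection*{Relation to Existing Work}

For compactly supported weights, part (b) is a continuum counterpart of the idea that an absent link identifies the endogenous effect \citep{bdf,bbdj,rose}. The condition here requires no link to be absent. \citet{dprs} instead assume that the squared network matrix has a non-constant diagonal, which fails for translation-invariant weights. They note that equating two reduced forms yields an equation in the two networks and their product. Our upper bound rests on a quantitative analysis of that equation.

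Part (c) is the classical stability of the Laplace law under geometric summation \citep{kkp}, applied to spillovers. Recovering $k$ from \eqref{eq:H} with $\delta$ known is a decompounding problem \citep{buchmann,belomestny}. Our problem is to learn $\delta$ itself, and the atom of $H$ does not reveal it because $\tau$ and $\gamma$ are free.

\section{Minimum Distance Spillover Regression}\label{sec:est}

Theorem \ref{t:id} identifies $\delta$ from the far tail of $H$, where the signal is small and competes with both noise and correlated effects. This section determines how much of that information can be used.

\subsection{Proposed Method}

We summarize the data by the cumulative contrast between the two sides,
\[
\hat S(z)=\frac2n\sum_{i=1}^nY_i\operatorname{sgn}(Z_i)\mathbf 1\{|Z_i|\le|z|\},\qquad z\in\R .
\]
For $z\in[0,1]$, its mean is $\int_0^z\{Y(u)-Y(-u)\}\,du$.

A candidate is a vector $\vartheta=(\tau,\delta,\gamma,b,\rho,g)$ consisting of three effects, a trend, a radius and a weight function. The set $\Theta$ of candidates is defined by $|\tau|,|\gamma|\le M$, $|\delta|\le\bar\delta$, $|b|\le2M+2M^2/(1-\bar\delta)$, $\rho\in[r_-,r_+]$ and $g\in\mathcal K_T$. For an even function $f$, let $\cN f=g_\rho*f-(g_\rho*f)(0)$ be its centered neighborhood mean. The cumulative residual of the candidate is
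\begin{equation}\label{eq:U}
U_\vartheta(z)=\hat S(z)-\tau|z|-\delta\,(\cN\hat S)(z)-\gamma\,(\cN|\cdot|)(z)-bz^2 .
\end{equation}
The four subtracted terms are integrated versions of the LSR regressors: own treatment, neighbors' outcomes, neighbors' treatment and the running variable.

We compare residuals with a band that allows for approximation error and for noise. Let $h_\rho=\rho\,(n\rho)^{-1/(2s+3)}$, and for $z\ge0$ set
\[
\omega_\rho(z)=z(z+\rho)^2+\frac1{\sqrt n}\min_{t\in\{1/n,\,h_\rho,\,\rho\}}\frac{(z+t)^{3/4}}{t^{1/4}},\qquad
\|f\|_\rho=\sup_{z\ge0}\frac{|f(z)|}{\omega_\rho(z)} .
\]
The three values of $t$ serve, respectively, to locate the radius, to measure the jump at the cutoff, and to measure the spillovers.

\begin{definition}[Minimum Distance Spillover Regression]
Let $Q(\vartheta)=\|U_\vartheta\|_\rho$. The estimator $\hat\vartheta$ is any point of $\Theta$ with $Q(\hat\vartheta)\le\inf_\Theta Q+1$.\footnote{With the $L^1$ distance on $g$, the set $\Theta$ is separable and $Q$ is continuous. Taking the first suitable point of a countable dense subset gives a measurable choice.} The confidence set is $\cC=\{\vartheta\in\Theta:Q(\vartheta)\le1+C_0/\alpha\}$, where $C_0$ is the constant in Theorem \ref{t:cover}.
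\end{definition}

For fixed $(\delta,\gamma,\rho)$, the residual is affine in $(\tau,b,g)$ and the constraints are convex. The estimator is thus a convex program inside a search over three scalars.

\subsection{Theoretical Properties}

We discuss coverage, rates of convergence and optimality in turn.

\subsubsection{Coverage}

\begin{theorem}\label{t:cover}
Suppose Assumptions \ref{a:out}--\ref{a:samp} hold. There are a constant $C_0$, depending only on $(M,\bar\delta,L,\sigma)$, and a non-random $b_0$ such that $\vartheta_0=(\tau_0,\delta_0,\gamma_0,b_0,r,k)$ belongs to $\Theta$ and $\E\,Q(\vartheta_0)\le C_0$. Hence, for every $n$ and $\alpha\in(0,1)$, the set $\cC$ contains both $\vartheta_0$ and $\hat\vartheta$ with probability at least $1-\alpha$.
\end{theorem}

Like the intervals of \citet{ak} and ACR, the set $\cC$ accounts for worst-case bias. It also accounts for the estimation of the radius and the weights, and its coverage needs no identification condition. In particular, rejecting when no point of $\cC$ has $\delta=0$ is a level $\alpha$ test of the hypothesis of no endogenous spillovers. We have not optimized $C_0$, and the value given by the proof is conservative.

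\subsubsection{Rates of Convergence}

For $\cC$ to be small, treatment must have some effect on neighbors.

\begin{assump}\label{a:rel}
$|\gamma_0+\delta_0\tau_0|\ge\beta_*$ for some constant $\beta_*>0$.
\end{assump}

The procedure does not use $\beta_*$. The rates are expressed in terms of
\[
\eta=(nr)^{-1/2}+r^2,\qquad\zeta=(nr)^{-\frac{s+1}{2s+3}},\qquad
R_\lambda(\eta)=\inf_{j\in\{1,2,\dots\}}\big\{\eta+T\big(\lambda(j+1)\big)\big\}^{1/j},
\]
where $r$ is the true radius and $\lambda\in(0,1]$.

\begin{theorem}\label{t:upper}
Fix an envelope $T$ and $\alpha,\lambda\in(0,1)$. There are $C$ and $n_0$ such that the following holds for $n\ge n_0$ and every model satisfying Assumptions \ref{a:out}--\ref{a:rel}. With probability at least $1-\alpha$, we have $\hat\vartheta\in\cC$, and every $(\tau,\delta,\gamma,b,\rho,g)\in\cC$ satisfies
\begin{align*}
|\delta-\delta_0|&\le C\{R_\lambda(\eta)+|\delta_0|\zeta\},\\
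|\gamma-\gamma_0|+|\tau-\tau_0|&\le C\{R_\lambda(\eta)+\zeta\},\\
\sup_x\Big|\int_{-\infty}^x(g_\rho-k_r)\Big|&\le C\{R_\lambda(\eta)+\zeta\}^{1/2}.
\end{align*}
In particular, the test of $\delta_0=0$ has power at least $1-\alpha$ whenever $|\delta_0|>2CR_\lambda(\eta)$.
\end{theorem}

Each term has a simple source. The data reveal the response measure with resolution $\eta$, which combines the noise in about $nr$ observations with the curvature of the unknown functions. An endogenous effect of size $p$ sends influence of order $p^j$ along paths of $j+1$ steps, and these paths reach about $j+1$ radii. A rival model can attribute this influence to direct links unless $p^j$ exceeds both $T(j+1)$ and $\eta$. Choosing the most revealing $j$ gives $R_1(\eta)$. The term $\zeta$ comes from very short distances, where a response to close neighbors is hard to distinguish from a response to one's own treatment.

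\subsubsection{Optimality}

Both obstacles affect every procedure, even one that is told the radius. Let $\mathcal M(r)$ be the set of models with radius $r$ that satisfy Assumptions \ref{a:out}--\ref{a:rel}.

\begin{theorem}\label{t:lower}
Suppose $M\ge3$, $\kappa\le1/2$, $\beta_*\le1/2$, and $L$ exceeds a constant that depends only on $s$. For each $\alpha\in(0,1/2)$ there is $c>0$ such that, for every envelope $T$, every $n$ and every $r\in[r_-,r_+]$:
\begin{itemize}
\item[(a)] Every estimator $\tilde\delta$ satisfies
\[
\sup_{\mathcal M(r)}\mathbb P\big(|\tilde\delta-\delta_0|\ge c\{R_1(\eta)+\zeta\}\big)\ge\alpha ,
\]
and the same bound holds for estimators of $\gamma_0$.
\item[(b)] The set $\mathcal M(r)$ contains a model with $\delta_0=0$ and a model with $\delta_0\ge cR_1(\eta)$ such that the two error probabilities of any test between them sum to at least $2\alpha$.
\end{itemize}
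\end{theorem}

Apart from constants, the worst-case bounds in Theorems \ref{t:upper} and \ref{t:lower} differ only in that $\lambda$ is arbitrarily close to one in the first and equal to one in the second. We speak of a minimax rate when they agree. Combining them gives our main result.

\begin{corollary}\label{c:main}
Suppose the constants satisfy the conditions of Theorem \ref{t:lower}.
\begin{itemize}
\item[(a)] The effects $\delta_0$ and $\gamma_0$ can be estimated consistently, uniformly over the models satisfying Assumptions \ref{a:out}--\ref{a:rel}, if and only if
\[
\liminf_{x\to\infty}T(x)^{1/x}=0 .
\]
\item[(b)] If $T=\mathbf 1_{[0,B]}$ with $B\ge1$, the minimax rate for detecting $\delta_0\ne0$ is $\eta^{1/\lfloor B\rfloor}$. The minimax rate for estimating $\delta_0$ or $\gamma_0$ is $\eta^{1/\lfloor B\rfloor}+\zeta$.
\item[(c)] If $T(x)=\min\{1,e^{1-x^q}\}$ with $q>1$, the minimax rates for detection and estimation are both
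\[
\exp\big\{-(1+o(1))\,(\log(1/\eta))^{1-1/q}\big\}.
\]
\end{itemize}
The estimator $\hat\vartheta$ and the set $\cC$ attain these rates without knowledge of $r$.
\end{corollary}

Part (b) is exact up to constants, and part (c) is exact in the leading term of the exponent. In part (b), $\lfloor B\rfloor$ is the smallest number of intermediaries that is sure to carry influence beyond the range of direct interaction. When $B<2$, neighbors of neighbors suffice. Each further intermediary costs another power of the endogenous effect.

The resolution $\eta$ is smallest when $r\asymp n^{-1/5}$. The regime that ACR prefer for its realism is thus also the one in which endogenous effects are easiest to detect. Smaller radii leave too few observations, and larger radii let smooth correlated effects imitate spillovers.

\subsection{Choice of the Envelope}

A point estimate does not require committing to one envelope. Take $T_1\le T_2\le\cdots$, compute the confidence set for each, and report any point of the first set that is not empty. The sets are nested because $Q$ and $C_0$ do not depend on $T$. If $k\in\mathcal K_{T_i}$, then with probability at least $1-\alpha$ the reported point lies in the $i$-th set and obeys the bounds of Theorem \ref{t:upper} for $T_i$.

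Confidence sets cannot adapt in this way. In the proof of Theorem \ref{t:lower}(b), the model with an endogenous effect has weights supported within one radius. An interval that is valid over a larger class must therefore, with probability bounded away from zero, have length at least of the order $R_1(\eta)$ for that class, even at this favorable model. Evidence of endogenous spillovers is relative to a bound on distant direct interaction, and it is sensible to report $\cC$ for several values of $B$.

\section{Conclusion}\label{sec:conc}

A single cutoff can separate endogenous from exogenous spillovers without a known radius or a known weight function. What the researcher must supply is a bound on distant interaction that is thinner than exponential. That bound also determines the attainable precision, which ranges from the usual RDD rate to rates slower than any power of the sample size. Our results retain ACR's assumptions of linearity, symmetric interaction in a continuum, and common weights for the two spillovers. Sharper critical values and the numerical performance of the estimator are left for future work.

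\appendix
\section{Appendix}

This Appendix proves the results in the main text, using three lemmas from Appendix \ref{sec:lemmas}. Constants $C,c>0$ may change from line to line. They never depend on $n$, on the model, on the candidate, or on the integers $i$ and $j$. All $O(\cdot)$ and $o(\cdot)$ terms are uniform in the same sense.

\subsection{Proof of Theorem \ref{t:id}}

(a) The atoms of the two measures agree if and only if $\tau=\tau'$. Writing $\hat k$ for the characteristic function of $k$, the remaining parts agree if and only if
\begin{equation}\label{eq:fourier}
\frac{\beta\hat k}{1-\delta\hat k}=\frac{\beta'\hat k'}{1-\delta'\hat k'} .
\end{equation}
At the origin this says $\beta=(1-p)\beta'$, since $1-p=(1-\delta)/(1-\delta')$. Given $\tau=\tau'$, that is equivalent to $\theta=\theta'$, and hence to the formula for $\gamma'$. Substitute $\beta=(1-p)\beta'$ into \eqref{eq:fourier} and cancel $\beta'\neq0$. Because $\delta-(1-p)\delta'=p$, the result is
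\begin{equation}\label{eq:mobius}
\hat k'=\frac{(1-p)\hat k}{1-p\hat k},
\end{equation}
which is the formula for $k'$. Each step is reversible.

(b) Choose $\ell>0$ with $\pi=k((\ell,\infty))>0$. By (a), $k'(((i+1)\ell,\infty))\ge(1-p)p^i\pi^{i+1}$ for every $i$. Tail probabilities are monotone, so $k'$ is not thin-tailed if $p>0$. Hence $p=0$, and the structures coincide.

(c) Let $v$ be the variance of $k$. Then $k'$ has variance $v/(1-p)$, so the only possible scale factor is $a=(1-p)^{-1/2}>1$. Suppose $\hat k'(x)=\hat k(ax)$. The function $\hat k$ is non-zero near the origin, and \eqref{eq:mobius} then shows that it is non-zero everywhere. By \eqref{eq:mobius}, $f=1/\hat k-1$ satisfies $f(ax)=a^2f(x)$. Therefore $f(x)=\lim_ia^{2i}f(x/a^i)=vx^2/2$, and $\hat k(x)=1/(1+vx^2/2)$ is the characteristic function of a Laplace density. Conversely, this $\hat k$ gives $\hat k'(x)=\hat k(ax)$ in \eqref{eq:mobius}. \qed

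\subsection{Proof of Theorem \ref{t:cover}}

For $\vartheta\in\Theta$, let $H_\vartheta=H(\tau,\delta,\gamma,g_\rho)$ and
\begin{equation}\label{eq:S}
S_\vartheta(z)=\int(|z|-|v|)_+\,H_\vartheta(dv)+\frac{bz^2}{1-\delta}.
\end{equation}
Since $H_\vartheta$ is symmetric, the integral equals $(H_\vartheta*|\cdot|)(z)-(H_\vartheta*|\cdot|)(0)$. Also, $\cN$ annihilates constants and leaves $z^2$ unchanged. The identity $(I-\delta g_\rho)*H_\vartheta=\tau I+\gamma g_\rho$ therefore gives $(1-\delta\cN)S_\vartheta=\tau|z|+\gamma\,\cN|\cdot|+bz^2$. In other words, $U_\vartheta=(1-\delta\cN)(\hat S-S_\vartheta)$.

The norm $\|\hat S-S_\vartheta\|_\rho$ is finite, because $\hat S$ is bounded, $S_\vartheta$ grows at most quadratically, and $\omega_\rho(z)\ge\max\{z^3,\omega_\rho(0)\}>0$. Lemma \ref{l:op} now yields
\begin{equation}\label{eq:equiv}
c\,\|\hat S-S_\vartheta\|_\rho\le Q(\vartheta)\le C\,\|\hat S-S_\vartheta\|_\rho\qquad\text{for all }\vartheta\in\Theta .
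\end{equation}
Take $b_0$ from Lemma \ref{l:approx}, which gives $\|\E\hat S-S_{\vartheta_0}\|_r\le C$. Lemma \ref{l:noise}, applied to each of the three values of $t$, gives $\E\|\hat S-\E\hat S\|_r\le C$. Hence $\E\,Q(\vartheta_0)\le C_0$. By Markov's inequality, the event $\mathcal E=\{Q(\vartheta_0)\le C_0/\alpha\}$ has probability at least $1-\alpha$. On $\mathcal E$, both $\vartheta_0$ and $\hat\vartheta$ belong to $\cC$. \qed

\subsection{Proof of Theorem \ref{t:upper}}

We work on $\mathcal E$, where the argument is deterministic. Give the index $1$ to $\vartheta_0$ and the index $2$ to an arbitrary point of $\cC$. Denote their radii by $r_1=r$ and $r_2$, and write $\Delta\tau=\tau_1-\tau_2$, and so on. By \eqref{eq:equiv},
\begin{equation}\label{eq:close}
|S_1-S_2|\le C(\omega_{r_1}+\omega_{r_2})\quad\text{on }[0,\infty).
\end{equation}
As $\eta\downarrow0$, $R_\lambda(\eta)$ decreases to $R_\lambda(0)$. If $R_\lambda(0)>0$, the theorem holds because the parameters are bounded. We may thus assume that $R_\lambda(\eta)=o(1)$. Since $R_\lambda(\eta)\ge\eta>0$ for large $n$, we can choose $j\ge1$ such that
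\[
R:=\{\eta+T(\lambda(j+1))\}^{1/j}\le2R_\lambda(\eta).
\]
For large $n$ we have $R\le1/2$, and therefore $j^3R^j\le CR$.

\subsubsection*{Step 1: The radii are comparable}

Let $f_i(z)=\int(1-|v|/z)_+H_i(dv)$. By Assumption \ref{a:nbhd}(b), $H_i-\tau_iI$ has a density bounded by $C/r_i$, and $\int|v|\,|H_i|(dv)\le Cr_i$. Hence
\begin{equation}\label{eq:ends}
|f_i(z)-\tau_i|\le Cz/r_i,\qquad|f_i(z)-\theta_i|\le Cr_i/z .
\end{equation}
Put $z_-=(r_-/n)^{1/2}$ and $z_+=r_+^{1/2}$. For $z\in[z_-,z_+]$, the choice $t=1/n$ gives
\[
\omega_{r_i}(z)/z\le4z_+^2+C(nz_-)^{-1/4}=o(1),
\]
and \eqref{eq:S} gives $S_i(z)/z=f_i(z)+O(z_+)$. By \eqref{eq:close}, $f_1-f_2=o(1)$ uniformly on $[z_-,z_+]$.

Evaluating \eqref{eq:ends} at $z_-$ and $z_+$ shows that $\Delta\tau=o(1)$ and $\Delta\theta=o(1)$. Evaluating it at $z=(r_1r_2)^{1/2}$ then gives
\[
\beta_*/2\le|\theta_1-\tau_1|\le o(1)+C\min\{r_1/r_2,\,r_2/r_1\}^{1/2}.
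\]
So, for large $n$, $r_2/r_1\in[1/\Lambda,\Lambda]$ for an integer constant $\Lambda$. It follows that $\omega_{r_2}\le C\omega_r$. Moreover, since $\beta_i=(1-\delta_i)(\theta_i-\tau_i)$, the numbers $\beta_1$ and $\beta_2$ have the same sign and are bounded away from zero.

\subsubsection*{Step 2: Rescaling}

From now on, distance is measured in units of $r$. Let $k_1,k_2$ and $H_1,H_2$ denote the two weight densities and response measures in these units. The corresponding radii are $a_1=1$ and $a_2=r_2/r$. By \eqref{eq:S}, there is a constant $b$ such that the measure $G=H_1-H_2+b\,dv$ satisfies
\[
S(x):=\frac{(S_1-S_2)(rx)}r=\int(x-|v|)_+\,G(dv),\qquad x\ge0.
\]
Let $w=h_r/r$, so that $w^{s+1}=\zeta=(nh_r)^{-1/2}$. Using \eqref{eq:close} with $t=r$ and with $t=h_r$ gives
\[
|S(x)|\le C\eta(1+x)^3\quad(x\ge0),\qquad|S(x)|\le Cw(\eta+\zeta)\quad(0\le x\le w).
\]
An even, smooth, compactly supported $\varphi$ satisfies $\varphi(v)=\int_0^\infty(x-|v|)_+\varphi''(x)\,dx$. Thus $\langle G,\varphi\rangle=\int_0^\infty S\varphi''$, and
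\begin{align}
|\langle G,\varphi\rangle|&\le C\eta(1+y)^3\|\varphi''\|_1&&\text{if }\operatorname{supp}\varphi\subset[-y,y],\label{eq:far}\\
|\langle G,\varphi\rangle|&\le Cw(\eta+\zeta)\|\varphi''\|_1&&\text{if }\operatorname{supp}\varphi\subset[-w,w].\label{eq:near}
\end{align}
Here and below, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual Lebesgue norms.

\subsubsection*{Step 3: Removing the feedback and the trend}

Let $P=(I-\delta_1k_1)*(I-\delta_2k_2)$. Since $(I-\delta_ik_i)*H_i=\tau_iI+\gamma_ik_i$,
\begin{equation}\label{eq:Xi}
\Xi:=P*(H_1-H_2)=\Delta\tau\,I+A_1k_1-A_2k_2+D\,k_1*k_2,
\end{equation}
where
\[
A_1=\beta_1-\delta_1\Delta\tau,\qquad A_2=\beta_2+\delta_2\Delta\tau,\qquad D=\gamma_2\delta_1-\gamma_1\delta_2 .
\]
These coefficients are bounded. By Step 1, $A_1$ and $A_2$ have the same sign and are bounded away from zero. We claim that every smooth $\varphi$ satisfies
\begin{equation}\label{eq:key}
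|\langle\Xi,\varphi\rangle|\le Cj^3R^j\|\varphi\|_*,\qquad\text{where }\|\varphi\|_*=\|\varphi\|_\infty+\|\varphi'\|_1+\|\varphi''\|_1 .
\end{equation}
As $\Xi$ is symmetric, it is enough to consider even $\varphi$.

Let $X=\Lambda(j+1)$. Each $k_i$ has mass at most $T(j+1)\le R^j$ outside $[-X,X]$. Hence
\begin{equation}\label{eq:tail}
|\Xi|(\{|x|>2X\})\le CR^j .
\end{equation}
Define $\tilde P$ like $P$, with each $k_i$ replaced by $k_i\mathbf 1_{[-X,X]}$. It is symmetric and supported in $[-2X,2X]$, and $|P-\tilde P|(\R)\le CR^j$. With $\tilde b=b\,\tilde P(\R)$, we get for compactly supported $\varphi$ that
\begin{equation}\label{eq:filter}
\langle G,\tilde P*\varphi\rangle=\langle\Xi,\varphi\rangle+\tilde b\int\varphi+O(R^j\|\varphi\|_\infty).
\end{equation}
If $\varphi$ is supported in $[-4X,4X]$, then \eqref{eq:far} with $y=6X$ bounds the left side by $Cj^3\eta\|\varphi''\|_1$. Since $\eta\le R^j$,
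\begin{equation}\label{eq:withb}
\Big|\langle\Xi,\varphi\rangle+\tilde b\int\varphi\Big|\le Cj^3R^j\|\varphi\|_* .
\end{equation}
Apply this to $\varphi(x)=\psi(|x|/X-3)$, which has integral $2X$, has $\|\varphi\|_*\le C$, and vanishes on $[-2X,2X]$. With \eqref{eq:tail}, we obtain $|\tilde b|X\le Cj^3R^j$. So \eqref{eq:withb} implies \eqref{eq:key} whenever $\varphi$ is supported in $[-4X,4X]$.

For general $\varphi$, multiply by $\xi(x/X)$, where $\xi$ is a fixed even smooth function that equals one on $[-2,2]$ and zero outside $[-4,4]$. This increases $\|\varphi\|_*$ by at most a constant factor. By \eqref{eq:tail}, it changes $\langle\Xi,\varphi\rangle$ by $O(R^j\|\varphi\|_\infty)$. The claim follows.

Since $\Xi(\R)=(1-\delta_1)(1-\delta_2)\Delta\theta$, taking $\varphi=1$ in \eqref{eq:key} gives
\begin{equation}\label{eq:theta}
|\Delta\theta|\le CR .
\end{equation}

\subsubsection*{Step 4: Propagating mass to the tail}

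We show that $|D|\le CR$. The facts used in this step are unchanged if we replace $\Xi$ by $-\Xi$ or exchange the two indices. We may therefore assume, for this step only, that $A_1,A_2>0$ and $D\ge0$.

Fix a smooth non-decreasing $\chi$ that equals zero on $(-\infty,0]$ and one on $[(1-\lambda)/(2\Lambda),\infty)$. Let
\[
F(y)=\int\chi(x-y)k_2(x)\,dx,\qquad y_0=\lambda a_2 .
\]
The function $F$ is non-negative and non-increasing. By parts (a) and (c) of Assumption \ref{a:nbhd},
\begin{equation}\label{eq:F}
F(y_0)\ge\kappa\int_{(1+\lambda)/2}^1\psi\ge c,\qquad F(y)\le R^j\ \text{ for }y\ge\lambda(j+1)a_2 .
\end{equation}
For $y\ge0$, apply \eqref{eq:key} to $\chi(\cdot-y)$. This function vanishes at the origin, so the atom of $\Xi$ drops out:
\begin{equation}\label{eq:renew}
A_2F(y)=A_1\int\chi(x-y)k_1(x)\,dx+D\int F(y-u)k_1(u)\,du+O(j^3R^j).
\end{equation}
For $\ell>0$, put $\pi_\ell=\min\{1,\,Dk_1([\ell,\infty))/A_2\}$. Use \eqref{eq:renew} at $y+\ell$, discard the first integral, and restrict the second to $u\ge\ell$. This gives
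\[
F(y+\ell)\ge\pi_\ell F(y)-Cj^3R^j\qquad(y\ge0).
\]
Iterating $i$ times from $y_0$ and using \eqref{eq:F}, we obtain
\begin{equation}\label{eq:iterate}
\pi_\ell^{\,i}\le C\,i\,j^3R^j\qquad\text{whenever }i\ell\ge\lambda ja_2 .
\end{equation}

We use \eqref{eq:iterate} twice. First take $\ell=a_1/2$ and $i=2\Lambda j$. Then $\pi_\ell\le CR^{1/(2\Lambda)}=o(1)$. Since $k_1([a_1/2,\infty))\ge\kappa\int_{1/2}^1\psi$, it follows that $D=o(1)$. Equation \eqref{eq:renew} at $y_0$ now shows that, for large $n$,
\[
A_1k_1([\lambda a_2,\infty))\ge A_2F(y_0)-o(1)\ge c .
\]
Next take $\ell=\lambda a_2$ and $i=j$. Then $\pi_\ell\le(Cj^4)^{1/j}R\le CR$. Together with the last display, this proves
\begin{equation}\label{eq:D}
|D|\le CR .
\end{equation}

\subsubsection*{Step 5: The direct effect}

Fix an even smooth $\phi$ supported in $[-1,1]$ with $\phi(0)=1$ and $\int x^i\phi=0$ for $i=0,\dots,s$. One is obtained from an even bump by subtracting an even function that has the same moments and vanishes near zero. Let $\varphi(x)=\phi(x/w)$. Since $w=o(1)$, a Taylor expansion based on Assumption \ref{a:nbhd}(b) gives $\langle k_i,\varphi\rangle=O(w^{s+1})=O(\zeta)$. Equations \eqref{eq:Xi}, \eqref{eq:filter} and \eqref{eq:D}, with $\int\varphi=0$, then yield
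\[
\langle G,\tilde P*\varphi\rangle=\Delta\tau+O(R+\zeta).
\]
Write $\tilde P=I+V$. By Assumption \ref{a:nbhd}(b), $V$ is a function with $\int|dV|\le C$. Hence $\|(V*\varphi)''\|_1\le C\|\varphi'\|_1\le C$, and \eqref{eq:far} gives $|\langle G,V*\varphi\rangle|\le Cj^3\eta\le CR$. Also $\|\varphi''\|_1\le C/w$, so \eqref{eq:near} gives $|\langle G,\varphi\rangle|\le C(\eta+\zeta)$. Therefore
\begin{equation}\label{eq:tau}
|\Delta\tau|\le C(R+\zeta).
\end{equation}

\subsubsection*{Step 6: Conclusion}

Substituting $\gamma_i=(1-\delta_i)\theta_i-\tau_i$ into the definition of $D$ gives
\[
D=(\theta_1-\tau_1)\Delta\delta+\delta_1\{\Delta\tau-(1-\delta_2)\Delta\theta\}.
\]
Since $|\theta_1-\tau_1|\ge\beta_*/2$, the bounds \eqref{eq:theta}, \eqref{eq:D} and \eqref{eq:tau} imply $|\Delta\delta|\le C(R+|\delta_1|\zeta)$. The same formula for $\gamma_i$ gives $|\Delta\gamma|\le C(R+\zeta)$.

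For the weights, $A_1-A_2=\Xi(\R)-\Delta\tau-D=O(R+\zeta)$. So \eqref{eq:Xi} and \eqref{eq:key} give $|\langle k_1-k_2,\varphi\rangle|\le C(R+\zeta)\|\varphi\|_*$. A smooth step of width $v\le1$ has $\|\varphi\|_*\le C/v$, and the densities are bounded. The two distribution functions therefore differ by at most $C\{v+(R+\zeta)/v\}$. Take $v=(R+\zeta)^{1/2}$.

Finally, suppose some point of $\cC$ has $\delta=0$. Then $|\delta_0|\le C\{R_\lambda(\eta)+|\delta_0|\zeta\}$, which forces $|\delta_0|\le2CR_\lambda(\eta)$ once $C\zeta\le1/2$. This proves the statement about power. \qed

\subsection{Proof of Theorem \ref{t:lower}}

We use the two-point method \citep[Chapter 2]{tsybakov} with $N(0,\sigma^2)$ errors. If two outcome functions differ by $\Delta$, the Kullback--Leibler divergence between the samples is at most $n\|\Delta\|_2^2/(4\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $1-2\alpha$ once $n\|\Delta\|_2^2$ is below a constant depending on $\alpha$ and $\sigma$. The errors of any test then sum to at least $2\alpha$. Consequently, under one of the two models, any estimator errs by at least half the distance between the parameters with probability at least $\alpha$.

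Let $\epsilon\le\min\{1/2,\bar\delta\}$ be a small constant. It suffices to construct two pairs in $\mathcal M(r)$ with $n\|\Delta\|_2^2\le C\epsilon^2$. In the first pair, the values of $\delta_0$ and of $\gamma_0$ will differ by at least $c\epsilon R_1(\eta)$, and one model will have $\delta_0=0$. In the second, they will differ by at least $c\epsilon\zeta$. In all four models $\tau,\delta,\gamma$ are constant and \eqref{eq:model} holds on $\R$.

\subsubsection*{Pair 1: Distant neighbors}

Let $p=\epsilon R_1(\eta)$, and note that $R_1(\eta)\le1$. Let $J$ be the first $j\ge1$ with $T(j+1)<\eta$. If there is none, set $J=\infty$ and read $p^J$ and $Jp^J$ as zero. By definition, $p^j\le\epsilon^j\{\eta+T(j+1)\}$ for all $j$. Hence
\begin{equation}\label{eq:p}
p^j\le T(j+1)\quad(1\le j<J),\qquad p^J\le2\epsilon^J\eta .
\end{equation}
Model A has $m=0$ and $(\tau,\delta,\gamma,k)=(0,p,1,\psi)$. Model B has $(\tau,\delta,\gamma)=(0,0,1/(1-p))$, a function $m$ to be chosen below, and weights
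\[
k^B=(1-p)\sum_{0\le i<J}p^i\psi^{*(i+1)}+p^J\psi .
\]
Both models have $\beta\ge1$.

We check that $k^B\in\mathcal K_T$. It is an even density, and $k^B\ge(1-p)\psi\ge\kappa\psi$. The density $\psi^{*(i+1)}$ is supported in $[-i-1,i+1]$, and the $L^1$ and supremum norms of its derivatives are at most those of $\psi$. As $p\le1/2$, Assumption \ref{a:nbhd}(b) holds when $L$ exceeds a constant depending only on $s$. For $x\in[j,j+1)$ with $j\ge1$, only the terms with $j\le i<J$ put mass outside $[-x,x]$. This mass is zero if $j\ge J$. Otherwise it is at most $p^j\le T(j+1)\le T(x)$, by \eqref{eq:p}.

The outcome in Model A is $Y_A=\sum_{i\ge0}p^i\psi_r^{*(i+1)}*d$, which is bounded by $2$. Let
\[
\Delta=Y_A-\frac{k^B_r*d}{1-p}=\sum_{i\ge J}p^i\,\big(\psi_r^{*(i+1)}-\psi_r\big)*d .
\]
The function multiplying $p^i$ is bounded by one and vanishes for $|z|>(i+1)r$. Its first two derivatives are bounded by $C/r^2$. By \eqref{eq:p} and $J\epsilon^J\le\epsilon$,
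\[
\max_{l\le2}\|\Delta^{(l)}\|_\infty\le C\epsilon\eta/r^2,\qquad\|\Delta\|_2\le C\sqrt r\,Jp^J\le C\epsilon\sqrt r\,\eta .
\]
If $r^2\ge\eta/2$, set $m=\Delta$ in Model B. This is allowed for small $\epsilon$, and the two models then have identical outcomes. Otherwise $\eta\le2(nr)^{-1/2}$, and we set $m=0$. The outcome in Model B is then bounded by $2$ and differs from $Y_A$ by $\Delta$, with $n\|\Delta\|_2^2\le C\epsilon^2$.

The endogenous effects differ by $p$, and the exogenous effects by at least $p$. This proves part (b).

\subsubsection*{Pair 2: Close neighbors}

Let $w=(nr)^{-1/(2s+3)}\le1$, $q=\epsilon w^{s+1}=\epsilon\zeta$, $\delta=\bar\delta/2$ and $v=1-(1-\delta)q$. The first model has $m=0$, parameters $(0,\delta,1,\psi)$, and outcome $Y=H*d$ with $H=H(0,\delta,1,\psi_r)$. The second has $m=0$, outcome $Y'$, and parameters
\[
(\tau',\delta',\gamma',k')=\Big(-\frac qv,\ \frac\delta v,\ \frac1v,\ (1-q)\psi+q\psi_w\Big).
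\]
The density $k'$ is supported in $[-1,1]$ and is at least $\kappa\psi$. The variation of $q\psi_w$ is $O(q/w)=O(1)$, and its $s$-th derivative is $O(q/w^{s+1})=O(1)$. So $k'\in\mathcal K_T$. Also $\beta'=(1-q)/v^2\ge1/2$, $\delta'\le\bar\delta$, and $|Y'|\le(|\tau'|+\gamma')/(1-\delta')\le3$ for small $\epsilon$. Both models thus belong to $\mathcal M(r)$. Their parameters satisfy $\delta'-\delta\ge\bar\delta q/4$ and $\gamma'-1\ge q/2$.

From $Y=\psi_r*(\delta Y+d)$, direct substitution gives
\[
Y=\tau'd+\{(1-q)\psi_r+qI\}*(\delta'Y+\gamma'd).
\]
Subtracting this from the equation for $Y'$ yields
\[
(I-\delta'k'_r)*(Y'-Y)=q\,(\delta'H+\gamma'I)*(\psi_{wr}*d-d).
\]
The last factor is bounded by one and vanishes outside $[-wr,wr]$. By the Neumann series and Young's inequality, $n\|Y'-Y\|_2^2\le Cnq^2wr=C\epsilon^2$.

Using the pair that corresponds to the larger of $R_1(\eta)$ and $\zeta$ proves part (a). \qed

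\subsection{Proof of Corollary \ref{c:main}}

(a) Suppose $T(x_i)^{1/x_i}\to0$ for some $x_i\to\infty$. Taking $j=\lceil x_i/\lambda\rceil$ shows that $R_\lambda(0)=0$. Theorem \ref{t:upper} then gives uniform consistency, since $\hat\vartheta$ does not depend on $\alpha$. If the limit inferior is positive, then $T$ is positive everywhere by monotonicity. So $R_1(\eta)\ge\inf_jT(j+1)^{1/j}>0$, and Theorem \ref{t:lower} rules out uniform consistency.

(b) Let $B/(\lfloor B\rfloor+1)<\lambda\le1$. Then $T(\lambda(j+1))$ is zero for $j\ge\lfloor B\rfloor$ and one for smaller $j$. Hence $R_\lambda(\eta)=\eta^{1/\lfloor B\rfloor}$ whenever $\eta\le1$, and the bounds agree.

(c) Let $\ell=\log(1/\eta)\to\infty$. Uniformly in $y\ge0$, we have $-\log\{\eta+T(y)\}=\min\{\ell,y^q\}+O(1)$. Therefore
\[
-\log R_\lambda(\eta)=\sup_{j\ge1}\frac{\min\{\ell,\lambda^q(j+1)^q\}}j+O(1).
\]
The choice $j=\lceil\ell^{1/q}/\lambda\rceil$ gives $(\lambda+o(1))\ell^{1-1/q}$. Conversely, $\min\{\ell,y^q\}\le y\ell^{1-1/q}$. For any fixed $j_0$, the terms with $j\ge j_0$ are thus at most $\lambda(1+1/j_0)\ell^{1-1/q}$, and the other terms are bounded. So $-\log R_\lambda(\eta)=(\lambda+o(1))\ell^{1-1/q}$. The term $\zeta\le\eta^{2/3}$ is negligible, and $\lambda$ in Theorem \ref{t:upper} can be taken arbitrarily close to one. \qed

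\section{Auxiliary Lemmas}\label{sec:lemmas}

For $k\in\mathcal K_T$ and almost every $x>0$, we have $k(x)\le\int_{[x,\infty)}|dk|$. Assumption \ref{a:nbhd}(b) therefore implies $k\le L$ and $\int(1+|x|)^3k\le L$. By Minkowski's inequality,
\begin{equation}\label{eq:moment}
\int(1+|x|)^3\,k^{*i}(dx)\le C(i+1)^3\qquad(i\ge0).
\end{equation}

\begin{lemma}\label{l:approx}
Under Assumptions \ref{a:out}--\ref{a:samp}, there is $b_0$ such that $\vartheta_0\in\Theta$ and $|\E\hat S(z)-S_{\vartheta_0}(z)|\le Cz(z+r)^2$ for all $z\ge0$.
\end{lemma}

\begin{proof}
Write $Kf=k_r*f$, and let the subscripts $e$ and $o$ denote even and odd parts. Since $k$ is even, $K$ preserves parity and leaves linear functions unchanged. We ignore the point $z=0$.

We use the following fact for $l=1,2$. If $W$ grows at most linearly and $(1-\delta_0K)W=O((|z|+r)^l)$ on $\R$, then $W=O((|z|+r)^l)$. Indeed, $W=\sum_i\delta_0^iK^i(1-\delta_0K)W$, and \eqref{eq:moment} gives $K^i(|\cdot|+r)^l\le C(i+1)^3(|z|+r)^l$.

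Let $\bar m(z)=m(z)+\{\tau(z)+\gamma(z)\}/2$. Since $d=1/2+d_o$, equation \eqref{eq:model} reads
\begin{equation}\label{eq:centered}
Y=\bar m(z)+\tau(z)d_o+\delta(z)KY+\gamma(z)Kd_o\qquad\text{on }[-1,1].
\end{equation}
Let $H=H(\tau_0,\delta_0,\gamma_0,k_r)$ and $Y^0=H*d_o$. The function $Y^0$ is odd and bounded, and $(1-\delta_0K)Y^0=\tau_0d_o+\gamma_0Kd_o$.

Put $a=\bar m(0)/(1-\delta_0)$ and $W_1=Y-a-Y^0$. By \eqref{eq:centered}, $(1-\delta_0K)W_1=O(|z|)$ on $[-1,1]$. The same holds outside $[-1,1]$ by boundedness. Hence $W_1=O(|z|+r)$, and taking even parts gives
\[
KY_e=a+O(|z|+r).
\]
The odd part of \eqref{eq:centered} is
\[
Y_o=\bar m_o+\tau_ed_o+\delta_eKY_o+\delta_oKY_e+\gamma_eKd_o .
\]
Each of the four coefficient functions $f$ satisfies $f_e(z)=f(0)+O(z^2)$ and $f_o(z)=f'(0)z+O(z^2)$. Let $b_0=\bar m'(0)+a\delta'(0)$, where primes denote derivatives. Then $|b_0|\le2M+2M^2/(1-\bar\delta)$, so $\vartheta_0\in\Theta$. The function $W_2=Y_o-Y^0-b_0z/(1-\delta_0)$ satisfies $(1-\delta_0K)W_2=O((|z|+r)^2)$ on $[-1,1]$ by the last two displays, and outside $[-1,1]$ by linear growth. Hence $W_2=O((|z|+r)^2)$.

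For $z\le1$, we have $\E\hat S(z)=2\int_0^zY_o$, and
\[
2\int_0^zY^0=\int_0^zH([-u,u])\,du=\int(z-|v|)_+\,H(dv).
\]
So $\E\hat S(z)-S_{\vartheta_0}(z)=2\int_0^zW_2$, which gives the bound. For $z>1$, both terms are $O(z^2)$.
\end{proof}

\begin{lemma}\label{l:noise}
Under Assumptions \ref{a:out} and \ref{a:samp}, for every $t>0$,
\[
\E\sup_{z\ge0}\frac{|\hat S(z)-\E\hat S(z)|}{n^{-1/2}t^{-1/4}(z+t)^{3/4}}\le C .
\]
\end{lemma}

\begin{proof}
Symmetrize with independent random signs. Given the data, order the observations by $|Z_i|$. The symmetrized partial sums then form a martingale, and Doob's inequality gives
\[
\E\sup_{z\le y}|\hat S(z)-\E\hat S(z)|\le\frac8n\big(n\,\E[Y_i^2\mathbf 1\{|Z_i|\le y\}]\big)^{1/2}\le8\Big(\frac{(M^2+\sigma^2)y}n\Big)^{1/2}.
\]
The denominator in the lemma is at least $(t/n)^{1/2}$ on $[0,t]$, and at least $2^{3(i-1)/4}(t/n)^{1/2}$ on $(2^{i-1}t,2^it]$. Summing over these intervals bounds the expectation by $C\sum_{i\ge0}2^{-i/4}$.
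\end{proof}

\begin{lemma}\label{l:op}
For every $\vartheta\in\Theta$ and every even measurable $f$ with $\|f\|_\rho<\infty$,
\[
c\,\|f\|_\rho\le\|(1-\delta\cN)f\|_\rho\le C\,\|f\|_\rho .
\]
\end{lemma}

\begin{proof}
It suffices to show that $\|\cN^if\|_\rho\le Ci^3\|f\|_\rho$ for $i\ge1$. The upper bound is then immediate, and the lower bound follows from $f=\sum_{i\ge0}\delta^i\cN^i(1-\delta\cN)f$.

Normalize $\|f\|_\rho=1$ and write $\omega=\omega_\rho$. This function is increasing, and $\omega(az)\le a^3\omega(z)$ for $a\ge1$. Moreover, $\omega(z)\ge z\rho^2+(z/n)^{1/2}$ and $\omega(\rho)\le4\{\rho^3+(\rho/n)^{1/2}\}$. Hence
\begin{equation}\label{eq:omega}
\frac z\rho\,\omega(\rho)\le4\,\omega(z)\qquad(0\le z\le\rho).
\end{equation}
Let $f_i=g_\rho^{*i}*f$, so that $\cN^if=f_i-f_i(0)$.

If $z\ge\rho$, then by \eqref{eq:moment} both $|f_i(z)|$ and $|f_i(0)|$ are at most
\[
\int\omega(z+\rho|x|)\,g^{*i}(x)\,dx\le Ci^3\omega(z).
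\]
If $z<\rho$, we use that $f_i$ is absolutely continuous with derivative $\rho^{-1}\int f(z-\rho x)\,\mu_i(dx)$, where $\mu_i=(dg)*g^{*(i-1)}$ is the distributional derivative of $g^{*i}$. Assumption \ref{a:nbhd}(b) and \eqref{eq:moment} give $\int(1+|x|)^3|\mu_i|(dx)\le Ci^3$. The derivative is thus bounded by $Ci^3\omega(\rho)/\rho$ on $[0,\rho]$. By \eqref{eq:omega}, $|f_i(z)-f_i(0)|\le Ci^3\omega(z)$.
\end{proof}

\end{document}
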